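# The Price of Beating BREAD: A Sharp Query Threshold for Black-Box Diagnosis of T² Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

After a control chart signals, a model-agnostic method tries to name the shifted features using the flagged observation, a baseline point and evaluations of the anomaly score. BREAD is known to succeed as the shift tends to infinity. We determine what it costs to diagnose smaller shifts.

We consider a Hotelling $T^2$ score on $d$ Gaussian features with variances at most one and condition number at most a sufficiently large fixed power of $d$. A fault moves $k=\lceil d^{\vartheta}\rceil$ features, $0<\vartheta<1$, by at least $\sqrt{2\rho\log d}$ each. It is far in Mahalanobis distance from every explanation that uses other features, so it can be identified exactly when the covariance is known.

If $\rho>1-\vartheta$, BREAD with both centres and bounded perturbations in its sample has faithfulness tending to one. If $\rho<1-\vartheta$, the number of evaluations necessary and sufficient for any fixed worst-case faithfulness in $(0,1)$ is
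$$d^{\,1+\vartheta-(\sqrt\rho-\sqrt\vartheta)_+^2+o(1)}.$$
The lower bound covers adaptive randomised methods that receive exact real values. For $\vartheta\ge1/2$, lowering BREAD's shift threshold by any fixed percentage costs $\Theta(kd)$ evaluations.

## 1 Introduction

In statistical process monitoring, an alarm is useful only if it can be traced to the features that caused it. For black-box detectors this is often done with methods such as LIME [1], whose cost is the number of times they evaluate the score.

Qiu, Goedhart, Kurtz and Zwetsloot [2] proposed BREAD, which fits a linear surrogate to samples around both the anomaly and a normal reference point. They proved that its coefficients concentrate on the shifted features as the shift grows. Their theorem treats a noiseless observation and an unbounded shift. It leaves open how small a shift can be diagnosed in noise, and whether another method could do better at a similar cost.

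There appears to be much room for improvement. Under the sampling design suggested for that theorem, BREAD essentially ranks features by their distance from the baseline. This works when $k$ of $d$ features move by somewhat more than $\sqrt{2\log(d/k)}$ standard deviations, and it ignores all correlations. Now consider a plant with redundant sensors. Its $T^2$ score encodes precise linear relations among the readings, and a much smaller fault can violate them in a pattern that identifies it uniquely. One might expect each additional evaluation to extract a little of this information and lower the threshold gradually.

In the worst case this does not happen. For Gaussian $T^2$ charts with polynomial condition number and well-separated faults (Assumptions 3.1 and 3.2), our contributions are as follows.

- We construct detectors on which every method with a limited budget misses almost all shifted features, once the shift is a fixed percentage below $\sqrt{2\log(d/k)}$ and $k$ is a fixed power of $d$ (Theorem 3.4).
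- We give a method whose number of evaluations matches this bound in the exponent, and up to a constant factor for small shifts (Theorem 3.5). It uses exponential computation between evaluations.
- We show that BREAD, under the design above, succeeds beyond the threshold (Proposition 3.3). The query complexity therefore jumps there (Corollary 3.6).

Section 2 discusses earlier work. Section 3 gives the model and results, Section 4 gives examples, and Section 5 concludes. The main proofs are in the Supplementary Material.

## 2 Related Work

Classical diagnosis decomposes the $T^2$ statistic using the covariance matrix [3]. For independent noise, $\sqrt{2\log(d/k)}$ is the known threshold for recovering almost all of a sparse support [4]. Gao and Stoev [5] study thresholding under dependence, and known correlations can lower detection thresholds [6]. Lower bounds for independent noise hold because the observation does not determine the support. In our class it does, and the only obstacle is access to the score.

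Among limits on explanation methods, Bilodeau et al. [7] prove impossibility results for complete and linear attributions. Karakaya and Ercetin [8] obtain a bound of order $k\log(d/k)$ for recovering a sparse explanation from noisy masked queries. Their channel-capacity argument does not apply to exact answers. For exact answers, the closest result is that of Dorn et al. [9], who prove tight bounds for minimising convex quadratics. Here the minimiser of the score is known, the target is sparse, and the method receives an informative observation for free. We know of no earlier sharp trade-off between shift size and the number of evaluations.

Our proof borrows several ideas:

- Communication arguments for quadratic-form queries appear in [10], and orthonormalising adaptive queries against a Gaussian matrix appears in [11].
- Charging information to individual coordinates follows [12]; see also [13] for sparse estimation. Passing from small information to discrepancy by truncation is in the spirit of [14].
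- Combining a shared mask with independent private noise is inspired by [15], and the collision bound for subset sums is as in [16].
- Group-sum constraints that force integral amplitudes are used in [17, 18].

The new ingredient is a detector in which the uncertainty about most of the fault hides one unusually quiet shifted feature, while that feature in turn prevents the rest from being decoded.

## 3 Proposed Analysis

### 3.1 Problem Description

We place the baseline at the origin. The flagged observation and the score are
$$x=\theta+\xi,\qquad \xi\sim\mathcal N_d(0,\Sigma),\qquad f(z)=z^\top\Omega z,\qquad \Omega=\Sigma^{-1}.$$
Write $\|z\|_\Omega=\sqrt{f(z)}$ and $\langle z,v\rangle_\Omega=z^\top\Omega v$. Let $\varphi$, $\Phi$ and $\bar\Phi=1-\Phi$ be the standard normal density, distribution function and tail. The parameters are $1\le k<d$, $a\ge1/d$ and $B\ge12$.

**Assumption 3.1 (Baseline and shift).** We have $\Sigma_{jj}\le1$ for all $j$ and $\|\Omega\|\le d^B$. The support $S$ of $\theta$ has $k$ elements, and $|\theta_j|\ge a$ on $S$.

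**Assumption 3.2 (Separation).** Every $\theta'$ supported in a $k$-element set other than $S$ satisfies $\|\theta-\theta'\|_\Omega\ge d^5$.

The first assumption bounds the condition number by $d^{B+1}$. Since $f(\xi)\sim\chi^2_d$, the second ensures that, with high probability, the chart signals and best-subset least squares with known $\Omega$ returns $S$.

An *$n$-query method* receives $x$ and $(d,k,a,B)$. It evaluates $f$ exactly at up to $n$ points and outputs a $k$-element set $\hat S$. Its queries and output are arbitrary Borel functions of $x$, a random seed and earlier answers. It has no other information about $\Sigma$.

As in [2], faithfulness is $|\hat S\cap S|/k$. We study
$$\mathcal F_n=\sup_{n\text{-query methods}}\ \inf_{(\Sigma,\theta)}\ \mathbb E\,\frac{|\hat S\cap S|}{k},$$
where the infimum runs over pairs satisfying both assumptions.

### 3.2 Framework

The hard detector has nearly independent *primary* features and a few *check* features that measure integer combinations of them precisely. The checks reveal $U\mathbf 1_S$ for a matrix $U$ stored in the score. This vector determines $S$, but learning $U$ costs evaluations.

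Among $k$ shifted features, the quietest has a reading near $a-\sqrt{2\log k}$. With $\tau=(a-\sqrt{2\log k})_+$, it resembles about $d\,\bar\Phi(\tau)$ unshifted features. We design $U$ so that testing each of these candidates costs order $k$ evaluations. Until the quiet feature is found, its unknown column hides the information in $U\mathbf 1_S$ about the other features. Appendix C makes this outline rigorous.

### 3.3 Analytical Properties

We first give BREAD a guarantee in noise. By the *centred design* we mean the one suggested in [2] to meet their sampling assumption. The sample contains $0$ and $x$ once each. It also contains at most $d^{O(1)}$ further points, whose distances from their respective centres lie between two fixed positive constants. The kernel width and ridge penalty are fixed.

**Proposition 3.3 (BREAD above the threshold).** Fix $B$. Suppose $k\ge\log^2d$ and $a-\sqrt{2\log(d/k)}\to\infty$. Then BREAD with the centred design has expected faithfulness $1-o(1)$, uniformly under Assumptions 3.1 and 3.2. So does ranking by $|x_j|$, which uses no evaluations.

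The main result is the converse.

**Theorem 3.4 (Lower bound).** For all $\gamma,\varepsilon\in(0,1)$ there are $c,B_0,d_0>0$ with the following property. Let $d\ge d_0$, $B\ge B_0$, $k\ge\log d$ and $ke^{a^2/2}\le d^{1-\gamma}$. Put
$$\tau_L=\Big(a-\sqrt{2\log(k/\log d)}\Big)_+.$$
If $n\le c\,kd\,\bar\Phi(\tau_L)$, then $\mathcal F_n\le\varepsilon$. This holds even if all shifted features are known to move by exactly $+a$.

**Theorem 3.5 (Upper bound).** For all $B$ and $\varepsilon\in(0,1)$ there are $C,d_0$ with the following property. Let $d\ge d_0$, $k\ge\log d$ and $\tau_U=(a-\sqrt{2\log k})_+$. Under Assumptions 3.1 and 3.2, Algorithm 1 returns $S$ with probability at least $1-\varepsilon$, using at most
$$Ck\big(k+d\,e^{-\tau_U^2/2}\big)$$
evaluations.

**Corollary 3.6 (Phase diagram).** Fix $\vartheta,q\in(0,1)$ and $\rho>0$, and then a sufficiently large $B$. Let $k=\lceil d^\vartheta\rceil$, $a=\sqrt{2\rho\log d}$ and $n_q=\min\{n:\mathcal F_n\ge q\}$.

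1. If $\rho>1-\vartheta$, then $n_q=0$ for large $d$.
2. If $\rho<1-\vartheta$, then $n_q=d^{\,1+\vartheta-(\sqrt\rho-\sqrt\vartheta)_+^2+o(1)}$.
3. If $\rho<\min\{\vartheta,1-\vartheta\}$, then $n_q=\Theta(kd)$.

*Proof.* Part 1 is Proposition 3.3. For part 2, apply Theorem 3.4 with $\gamma<1-\vartheta-\rho$ and $\varepsilon<q$, and Theorem 3.5 with $\varepsilon=1-q$. Both $\bar\Phi(\tau_L)$ and $e^{-\tau_U^2/2}$ equal $d^{-(\sqrt\rho-\sqrt\vartheta)_+^2+o(1)}$, and $k\le d^{1-\rho}\le de^{-\tau_U^2/2}$. In part 3, $\tau_L=\tau_U=0$ for large $d$. ∎

## 4 Examples

Letting $\rho$ increase to $1-\vartheta$ gives the entry price for any fixed-percentage improvement on BREAD's threshold. Its exponent is $\vartheta+2\sqrt{\vartheta(1-\vartheta)}$ for $\vartheta\le1/2$, and $1+\vartheta$ for $\vartheta\ge1/2$.

| Shifted features | Entry price, up to $d^{o(1)}$ | Cost of diagnosing a shift $a=1$ |
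|---|---|---|
| $d^{0.1}$ | $d^{0.7}$ | $\Theta(d^{1.1})$ |
| $d^{0.2}$ | $d$ | $\Theta(d^{1.2})$ |
| $d^{0.5}$ | $d^{1.5}$ | $\Theta(d^{1.5})$ |
| $d^{0.8}$ | $d^{1.8}$ | $\Theta(d^{1.8})$ |

For $\vartheta>1/5$, no method with $d^{1+o(1)}$ evaluations improves even the leading constant of the threshold over this class. This covers leave-one-out diagnosis, a finite-difference gradient, and any variant of LIME run at such a budget. For $\vartheta\ge1/2$, a one percent improvement costs the same order as diagnosing shifts of size $1/d$.

## 5 Conclusion and Limitation

For separated faults in polynomially conditioned $T^2$ charts, BREAD's guarantee extends down to $\sqrt{2\log(d/k)}$. When $k$ is a power of $d$, going lower has a polynomial entry price, whose exponent we have determined.

The results are asymptotic and worst-case. The conditioning exponent $B_0$ is large and grows as $\gamma$ or $\varepsilon$ decreases, so we make no claim about well-conditioned charts or a particular dimension. The model excludes gradients and additional in-control data. Algorithm 1 saves evaluations but not computation. The critical line $\rho=1-\vartheta$ is not treated.

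---

# Supplementary Material

Throughout, $d$ is large, and "with high probability" means with probability $1-o(1)$, uniformly over the admissible $k$ and $a$.

## A Pseudocode

**Algorithm 1.**

1. Let $D=\{j:|x_j|\ge\tau_U\}$ and $N=k+2de^{-\tau_U^2/2}/\varepsilon$.
2. List all candidates $(S',v)$ such that $S'\subseteq D$, $|S'|=k$, $\|v\|_\infty\le d$, $v_j=x_j$ off $S'$, and $v_j\in d^{-B}\mathbb Z$ on $S'$.
3. Repeat at most $\lceil4(B+3)k\rceil+1$ times:
   - Let $\Gamma$ be the average of $vv^\top$ over the list, and compute $R^2=\operatorname{tr}(\Omega\Gamma)$.
   - If $R<2d^4$, return the set $S'$ of a uniformly random candidate on the list.
   - Otherwise draw $z\sim\mathcal N(0,\Gamma)$ and delete every candidate with $|\langle z,v\rangle_\Omega|>2\sqrt d\,\|z\|_\Omega$.

Return an arbitrary set if $|D|>N$, the list is empty, or the rounds run out.

## B Analytical Results for the Upper Bounds

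### B.1 Proof of Proposition 3.3

Let $\delta=\|x\|_2$. Since $a\to\infty$, Markov's inequality shows that with high probability at least half the shifted features have $|x_j|\ge a/2$. Hence $\delta\ge a\sqrt{k/8}$ and $\delta/\log d\to\infty$. Assumption 3.2 with $\theta'=0$ also gives $f(x)\ge1$ with high probability.

BREAD's coefficients are $\hat\beta=(A+\lambda I)^{-1}b$. Here $A$ and $b$ are the weighted centred sums of $zz^\top$ and $zf(z)$, and the weight of a sample $z$ is $\exp(-\|z\|_2\|z-x\|_2/\sigma^2)$.

The two centres have weight one, and all other weights are exponentially small in $\delta$. The sample size, points and scores are polynomially bounded in $d$ and $\delta$. Thus, for some $c>0$,
$$A=\tfrac12xx^\top+O(e^{-c\delta}),\qquad b=\tfrac12f(x)x+O(e^{-c\delta}).$$
Since $\|(A+\lambda I)^{-1}\|\le1/\lambda$, it follows that
$$\frac{2\lambda+\delta^2}{f(x)}\,\hat\beta=x+o(1).$$

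Let $t=(a+\sqrt{2\log(d/k)})/2$. Rank the features by any scores within $1$ of $|x_j|$. Either every missed feature has score at most $t$, or every selected feature has score above $t$. The number missed is therefore at most
$$\#\{j\in S:|x_j|\le t+1\}+\#\{j\notin S:|x_j|\ge t-1\}.$$
Its expectation is at most $k\bar\Phi(a-t-1)+de^{-(t-1)^2/2}=o(k)$. ∎

### B.2 Proof of Theorem 3.5

**Screening.** The probability that $S\not\subseteq D$ is at most $k\bar\Phi(\sqrt{2\log k})=o(1)$. By Markov's inequality, $|D|>N$ has probability at most $\varepsilon/2$. With high probability $\|\xi\|_\Omega\le\sqrt{2d}$, which implies $\|\xi\|_\infty\le\sqrt{2d}$. Fix an $x$ for which none of these failures occurs.

Rounding $\xi$ on $S$ gives a candidate $(S,v^*)$ with $\|v^*\|_\Omega\le2\sqrt d$. By Cauchy–Schwarz it is never deleted. Every candidate with $S'\ne S$ has $\|v\|_\Omega\ge d^5/2$ by Assumption 3.2. Since $R^2$ is the average of $f(v)$, at most a fraction $16/d^2$ of the candidates have $S'\neq S$ when $R<2d^4$.

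**Cost of a round.** All candidates lie in the span of $x$ and the coordinate vectors indexed by $D$, which has dimension at most $N+1$. Evaluating $f$ on the eigenvectors of $\Gamma$ with nonzero eigenvalue gives $R^2$. The identity $4\langle z,v\rangle_\Omega=f(z+v)-f(z-v)$, applied to a basis, gives all the inner products. A round thus costs $O(N)$ evaluations.

**Number of rounds.** Call $\sum f(v)$ the mass of the list, and suppose $R\ge2d^4$. Put $\tilde v=\Omega^{1/2}v$ and $\tilde\Gamma=\Omega^{1/2}\Gamma\Omega^{1/2}$. There are three kinds of candidate.

- Those with $f(v)<R^2/d$ carry at most a fraction $1/d$ of the mass.
- Those with $\tilde v^\top\tilde\Gamma\tilde v<R^2f(v)/d^3$ have more than half their squared norm in the eigenspaces of $\tilde\Gamma$ with eigenvalue below $2R^2/d^3$. These eigenvalues sum to at most $2R^2/d^2$, so such candidates carry at most a fraction $4/d^2$ of the mass.
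- For any other candidate, $\langle z,v\rangle_\Omega$ is normal with standard deviation at least $R^2/d^2$. It survives only if $\|z\|_\Omega>R\sqrt d$ or $|\langle z,v\rangle_\Omega|\le2dR$. Since $\mathbb Ef(z)=R^2$ and $R\ge 2d^4$, each event has probability at most $1/d$.

The expected mass is therefore multiplied by at most $4/d$ in each round. It starts below $d^{(B+3)(k+1)}$ and is at least one whenever the stopping test fails. By Markov's inequality the rounds run out with probability $o(1)$. The total cost is $O(kN)$. ∎

## C Lower Bound Proof

### C.1 Notation and Setup

Constants may depend on $\gamma$ and $\varepsilon$. Write $\tau=\tau_L$ and set
$$p=\lceil\max\{6/\varepsilon,20/\gamma\}\rceil,\qquad \zeta=\frac{\gamma}{100p^2},\qquad L=\lceil25/\zeta\rceil,$$
$$\Lambda=d^L,\quad P=d^5\Lambda,\quad M=d^{12}P^6,\quad s=\Big\lceil\frac{4k}{pL}\Big\rceil,\quad r=ps,\quad m=\lceil d^{\gamma/2}\rceil.$$
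Because $k\ge\log d$ is large,
$$d^{4k/p}\le\Lambda^s\le d^{5k/p},\qquad (P/\Lambda)^r\le d^{\zeta k}.\tag{1}$$
Note that $a\le\sqrt{2\log d}$ and $k=o(d)$. We may assume $n\le d^2$.

**Features.** Let $k_0=\lfloor s/4\rfloor$ and $g=k-k_0$. There are $r+g$ *check* features, and the others are *primary*. The primary features consist of $g$ *groups* of size $\lfloor d/(2k)\rfloor$ and a *pool* containing the rest. The pool has at least $d/4$ features.

For each $i\le p$, designate $\lfloor k/p^2\rfloor$ groups as *private to $i$*, using different groups for different $i$. The remaining groups, at least $(1-2/p)k$ of them, are *shared*.

**Fault.** The set $S$ contains one uniform feature from each group and a uniform $k_0$-subset of the pool, all independently. Put $\theta=a\mathbf 1_S$.

**Checks.** The matrix $U$ has one column $U_j$ for each primary feature. Its $r$ rows form $p$ blocks of $s$ rows. The columns are independent of each other and of $S$.

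- Pool columns and shared columns are uniform on $\{0,\dots,\Lambda-1\}^r$.
- A column private to $i$ is uniform on $\{0,\dots,d^4\Lambda-1\}^s$ in block $i$, and zero elsewhere.

Form $V$ by appending to $U$ the $g$ indicator rows of the groups. Each row of $V$ corresponds to one check feature. All entries are below $P/d$, so $\|V\|\le P$.

**Score.** Split $z$ into its primary and check parts, and define
$$z^\top\Omega_0z=\|z_{\rm pr}\|_2^2+M\|z_{\rm ch}-Vz_{\rm pr}/P\|_2^2,\qquad \Omega=\Omega_0+d^{-4}(G+dI).$$
Here $G$ is an independent standard Gaussian in the space of symmetric matrices with the Frobenius inner product. Under $\mathcal N(\theta,\Omega_0^{-1})$,
$$x_{\rm pr}\sim\mathcal N(a\mathbf 1_S,I),\qquad x_{\rm ch}=V(x_{\rm pr}-a\mathbf 1_S)/P+M^{-1/2}Z_0,\tag{2}$$
where $Z_0$ is an independent standard normal vector. All variances in (2) are at most one, so $\Omega_0\succeq I/d$.

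With high probability $\|G\|\le\|G\|_F\le d$, and then
$$\Omega_0\preceq\Omega\preceq(1+2d^{-2})\Omega_0.$$
On this event Assumption 3.1 holds with $B_0=6L+43$. The relative entropy of $\mathcal N(\theta,\Omega_0^{-1})$ with respect to $\mathcal N(\theta,\Omega^{-1})$ is also at most $d^{-3}$.

At a cost of $o(1)$ in total variation, **we henceforth draw $x$ from (2), independently of $G$, while the oracle answers with $\Omega$.**

### C.2 Verifying the Separation

**Lemma C.1 (Separation).** Assumption 3.2 holds with high probability.

*Proof.* Write $\theta'=aw$. Since $\Omega\succeq\Omega_0$ and $a\sqrt M/P^3\ge d^5$, it suffices to exclude a vector $w$, supported in a $k$-set $S'\ne S$, with
$$\|Pw_{\rm ch}-V(w_{\rm pr}-\mathbf 1_S)\|_2<P^{-2}.\tag{3}$$

Call a group together with the check feature of its indicator row a *cell*. If $S'$ misses a cell, that row has residual one, so $S'$ meets all $g$ cells. Call an element of $S'$ *loose* if it lies outside every cell or shares its cell with another element of $S'$. At most $2k_0\le s/2$ elements are loose.

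Let $S''$ be the set of primary elements of $S'$ that are not loose. The indicator rows give $\|w_{S''}-\mathbf 1_{S''}\|_2<P^{-2}$. The rows of $U$ then give
$$\operatorname{dist}(U\mathbf 1_S-U\mathbf 1_{S''},\mathcal L)\le P^{-2}+\|U\|P^{-2}\le2/P.\tag{4}$$
Here $\mathcal L$ is spanned by the columns of the loose primary features and by the coordinate vectors of those rows of $U$ whose check features lie in $S'$. Thus $\dim\mathcal L\le s/2$, and (4) no longer involves $w$.

Fix $j\in S\setminus S'$ and all columns other than $U_j$. Then (4) places $U_j$ within $2/P$ of a fixed affine subspace of dimension $\ell\le s/2$.

By choosing a maximal minor and using Cramer's rule, such a subspace is a graph over $\ell$ coordinates, with slopes at most one in absolute value. Since $2(\ell+1)/P<1/2$, these $\ell$ coordinates of a nearby integer point determine all the others. We distinguish two cases.

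- If $j$ can be chosen outside the private groups, (4) has probability at most $\Lambda^{-r/2}\le d^{-2k}$. There are at most $d^k$ such sets $S'$.
- Otherwise $S'$ contains all non-private elements of $S$, which leaves at most $d^{k/p}$ choices. Projecting onto the block of $U_j$ bounds the probability by $\Lambda^{-s/2}\le d^{-2k/p}$.

A union bound finishes the proof. ∎

### C.3 Preliminary Bounds

We reveal extra information so that the posterior law of $S$ becomes uniform on a product set.

Suppose a probability density $\psi$ satisfies $\varphi\ge\alpha_0\psi$ and $\varphi(\cdot-a)\ge\alpha_1\psi$. Independently *mark* an unshifted feature with probability $\alpha_0\psi(x_j)/\varphi(x_j)$, and a shifted one with probability $\alpha_1\psi(x_j)/\varphi(x_j-a)$. The overall marking probabilities are $\alpha_0$ and $\alpha_1$. Every marked feature has the same likelihood ratio $\alpha_1/\alpha_0$ for being shifted.

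**In the groups,** let $t=(\log d)^{1/4}$ and take
$$\psi(u)=\frac{\varphi(u-a)\mathbf 1\{u\le a+t\}}{\Phi(t)},\qquad\alpha_1=\Phi(t),\qquad\alpha_0=\Phi(t)e^{-a^2/2-at}.$$
A group is *open* if its shifted feature is marked and it has at least $m$ marked features. Reveal the shifted feature of every other group.

The mean number of marked unshifted features in a group is at least $d^{\gamma-o(1)}$, so each group is open with probability $1-o(1)$. By Markov's inequality, with high probability all but $o(k)$ groups are open.

**In the pool,** take
$$\psi(u)=\frac{\varphi(u)\mathbf 1\{u\ge\tau\}}{\bar\Phi(\tau)},\qquad\alpha_0=\bar\Phi(\tau),\qquad\alpha_1=\bar\Phi(\tau)e^{\tau^2/2}e^{-(a-\tau)^2/2}.$$
We have $e^{-(a-\tau)^2/2}\ge(\log d)/k$, and $\bar\Phi(\tau)e^{\tau^2/2}$ is at least a constant times $1/(1+\tau)$. Hence $k_0\alpha_1\to\infty$, and with high probability some shifted pool feature is marked.

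Choose one such feature $J$ uniformly, and reveal the other shifted pool features. Let $H$ be the set of marked, unrevealed pool features. Since $d\bar\Phi(\tau)\ge d\bar\Phi(a)\to\infty$, with high probability
$$h:=|H|\ge d\,\bar\Phi(\tau)/6.\tag{5}$$

Let $\mathcal I$ consist of $x_{\rm pr}$, the marks, the revealed features and all columns of $U$ outside $H$. By equality of the likelihood ratios, the following are independent given $\mathcal I$:

- the index $J$, uniform on $H$;
- the shifted feature of each open group, uniform on its marked features;
- the columns $X=(U_j)_{j\in H}$, uniform on their boxes.

For $J$ we also use that the probability of selecting it among the marked shifted features is the same for every possible value of $J$.

Given $\mathcal I$, let $\mu_i$ be the law of block $i$ of the sum of the shifted columns in the open groups private to $i$. Let $\nu_i$ be the corresponding law for the open shared groups. Sums of at most $k$ columns have entries in $[0,P)$, so we regard these laws as functions on $\mathbb Z_P^s$.

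Norms of such functions use counting measure, and $\hat\mu(\omega)=\sum_z\mu(z)e^{-2\pi\mathrm i\,\omega\cdot z/P}$. Call a frequency $\omega$ *low* if all its coordinates are within $d^2$ of zero modulo $P$, and *high* otherwise.

**Lemma C.2 (Bounds on the masks).** With high probability over $\mathcal I$, for every $i$,
$$\max_{\omega\text{ high}}|\hat\mu_i(\omega)|\le d^{-4\zeta k},\qquad\|\nu_i\|_2^2\le d\,\Lambda^{-s}.$$

*Proof.* Fix the marks and open groups, with all but $o(k)$ groups open. The columns are independent of these.

At a high frequency, summing a geometric series shows that the character of a private column has mean of modulus at most $P/(2d^4\Lambda\cdot d^2)=1/(2d)$. Now $\hat\mu_i(\omega)$ is a product of $\ell\ge k/(2p^2)$ independent factors. Each factor is an average of at least $m$ independent such characters.

By Hoeffding's inequality, a factor exceeds $m^{-1/3}$ in modulus with probability at most $4e^{-c_1m^{1/3}}$, for an absolute constant $c_1>0$. More than half the factors do so with probability at most $2^\ell(4e^{-c_1m^{1/3}})^{\ell/2}$. This survives a union bound over the $P^s=d^{O(k)}$ frequencies. Outside these events the product has modulus at most $m^{-\ell/6}\le d^{-4\zeta k}$.

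For the second bound, there are at least $k/2$ open shared groups. Two independent selections from them coincide with probability at most $m^{-k/2}\le\Lambda^{-s}$, by (1) and $p\ge20/\gamma$. Two distinct selections have equal sums in block $i$ with probability at most $\Lambda^{-s}$ over the columns. Hence $\mathbb E\|\nu_i\|_2^2\le2\Lambda^{-s}$, and Markov's inequality applies. ∎

Call $\mathcal I$ *good* if $J$ exists, all but $o(k)$ groups are open, $\|x_{\rm pr}\|_\infty\le d$, and the bounds of (5) and Lemma C.2 hold. This has high probability. We fix a good $\mathcal I$ from now on.

We also need a de la Vallée Poussin kernel.

**Lemma C.3 (Smoothing kernel).** There is $K:\mathbb Z_P^s\to\mathbb R$ with $0\le\hat K\le1$ and $\hat K=1$ at low frequencies, such that
$$\eta(z):=\max_{u\in\{0,\dots,\Lambda-1\}^s}|K(z-u)-K(z)|$$
satisfies $\|\eta\|_1=O(1/d)$.

*Proof.* On $\mathbb Z_P$, let $D_W(z)=\sum_{|\omega|\le W}e^{2\pi\mathrm i\omega z/P}$. Take $W=d^3$, $W'=d^3+d^2$ and
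$$K_1=\frac{D_WD_{W'}}{P(2W+1)}.$$
Then $\hat K_1(\omega)$ is the fraction of integers $|\omega'|\le W$ with $|\omega-\omega'|\le W'$. It lies in $[0,1]$ and equals one for $|\omega|\le d^2$.

Parseval's identity gives
$$\|D_W\|_2^2=P(2W+1),\qquad \|D_W(\cdot-1)-D_W\|_2\le(2\pi W/P)\|D_W\|_2,$$
and likewise for $W'$. By Cauchy–Schwarz,
$$\|K_1\|_1\le\sqrt{1+1/d},\qquad\|K_1(\cdot-1)-K_1\|_1=O(d^3/P).$$
By telescoping, $\eta_1(z)=\max_{0\le u<\Lambda}|K_1(z-u)-K_1(z)|$ has $\|\eta_1\|_1=O(\Lambda d^3/P)=O(d^{-2})$.

Put $K=K_1^{\otimes s}$. Then $\eta\le(|K_1|+\eta_1)^{\otimes s}-|K_1|^{\otimes s}$. Since $s\le d$,
$$\|\eta\|_1\le s\|\eta_1\|_1(\|K_1\|_1+\|\eta_1\|_1)^{s-1}=O(1/d).\qquad∎$$

### C.4 Reduction to Communication

Let $y\in\mathbb Z_P^r$ be the sum of the columns of the unrevealed shifted features. Consider $p$ players who all know $\mathcal I$ and $y$. Player $i$ also knows $X_i$, which is block $i$ of $X$.

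**Lemma C.4 (Simulation).** Every $n$-query method can be simulated by a public-coin broadcast protocol, changing the joint law of $(S,\hat S)$ by $o(1)$ in total variation. The protocol is defined for every pair $(y,X)$. For fixed $y$ and coins, it has at most $d^{C_1(n+k)}$ transcripts, where $C_1$ is a constant, and the transcript determines the output.

*Proof.* The vector $V\mathbf 1_S$ is known from $y$ and $\mathcal I$. By (2), the players can generate $x_{\rm ch}$ by announcing their blocks of $Ux_{\rm pr}$ and drawing $Z_0$ publicly.

A query $z$ asks for $\langle zz^\top,\Omega\rangle$. Orthonormalise the query matrices as they arrive, obtaining $Q_1,Q_2,\dots$, and answer linearly dependent queries from earlier answers. It suffices to supply the numbers $\langle Q_t,\Omega\rangle$.

Condition on $S,U,x$, the seed and the earlier answers. By induction on $t$, the component of $G$ orthogonal to $Q_1,\dots,Q_{t-1}$ is still standard Gaussian. So the next answer can be generated as
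$$\langle Q_t,\Omega_0+d^{-3}I\rangle+d^{-4}Z_t,$$
with a fresh public standard normal $Z_t$.

Moreover, $\Omega_0$ equals a known matrix plus $\sum_i\Omega_i$. Here $\Omega_i$ is $M$ times the sum of the outer products of the rows of $(-V/P,\ I)$ in block $i$. Player $i$ can therefore announce $\langle Q_t,\Omega_i\rangle$.

So far the simulation is exact. Now round every announcement to a multiple of $1/M$. Coupling the Gaussian draws one at a time shows that the total variation error is at most $rM^{-1/2}+npd^4/M=o(1)$. There are at most $r+pn$ announcements, each with $d^{O(1)}$ possible values. ∎

### C.5 Decoupling the Quiet Feature

Fix the coins. Let $T$ be the transcript. Let $\sigma$ list the shifted features in the open shared groups, and let $\pi$ be its law.

Write $\mathbb P_1$ for the law of $(J,\sigma,y,T)$. Write $\mathbb P_0$ for its law when the summand $U_J$ in $y$ is replaced by an independent copy that no player sees.

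**Lemma C.5 (Decoupling).** For a constant $C_2$,
$$\operatorname{TV}(\mathbb P_0,\mathbb P_1)\le \frac{C_2\,n}{kh}+o(1).$$

*Proof.* For fixed $y$, the inputs $X$ that produce $T$ form a product set $A_1\times\dots\times A_p$. Let $w_y(T)$ be its probability under uniform $X$.

Let $F_0$ be the uniform law on $\{0,\dots,\Lambda-1\}^s$. Let $X_{ij}$ be block $i$ of column $j$, and let $F_i$ be its law given $X_i\in A_i$. The function $F_i$ depends on $(j,y,T)$ but not on $\sigma$.

Let $v_i(\sigma)$ be block $i$ of the shared sum, and put $z_i=y_i-v_i(\sigma)$. The private sums are independent and occupy different blocks. Therefore
$$\mathbb P_1(j,\sigma,y,T)=\frac{\pi(\sigma)w_y(T)}h\prod_{i=1}^p(F_i*\mu_i)(z_i),$$
$$\mathbb P_0(j,\sigma,y,T)=\frac{\pi(\sigma)w_y(T)}h\prod_{i=1}^p(F_0*\mu_i)(z_i).\tag{6}$$
With $R_i=(F_i*\mu_i)(z_i)/(F_0*\mu_i)(z_i)$, this gives
$$\operatorname{TV}(\mathbb P_0,\mathbb P_1)=\mathbb E_0\Big(1-\prod_iR_i\Big)_+\le\sum_i\mathbb E_0(1-R_i)_+.$$

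Truncate $F_i$ to $\tilde F_i=F_i\mathbf 1\{F_i\le d^{\zeta k}F_0\}$. Let $\kappa_i$ be its total mass, and put
$$\Delta_i=\tilde F_i-\kappa_iF_0,\qquad e_i=\Delta_i*\mu_i-\Delta_i*\mu_i*K.$$
Since $F_i\ge\tilde F_i$,
$$(1-R_i)_+\le(1-\kappa_i)+\frac{|\Delta_i*K*\mu_i|(z_i)}{(F_0*\mu_i)(z_i)}+\frac{|e_i(z_i)|}{(F_0*\mu_i)(z_i)}.\tag{7}$$
We bound the expectation of each term.

*Truncation.* Under $\mathbb P_0$, given $y$, the matrix $X$ is uniform and $J$ is independent of $(X,T)$. The columns are independent, so for each $y$,
$$\sum_{j\in H}\sum_Tw_y(T)\operatorname{KL}(F_i\|F_0)=\sum_{j\in H}I(X_{ij};T)\le I(X;T)\le C_1(n+k)\log d.$$
Since $u\log u\ge-1$, we also have $(1-\kappa_i)\zeta k\log d\le\operatorname{KL}(F_i\|F_0)+1$. As $h\to\infty$, it follows that
$$\mathbb E_0(1-\kappa_i)\le\frac{C_1n}{\zeta kh}+o(1).$$

*Low frequencies.* The function $\Delta_i$ is supported on $\{0,\dots,\Lambda-1\}^s$, sums to zero, and has $\|\Delta_i\|_1\le2$. Thus
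$$|\Delta_i*K|(z)=\Big|\sum_u\Delta_i(u)\big(K(z-u)-K(z)\big)\Big|\le2\eta(z).$$
This bound does not depend on $(j,y,T)$. Under $\mathbb P_0$, the point $z_i$ has law $F_0*\mu_i$. The second term of (7) therefore has expectation at most $2\|\eta*\mu_i\|_1=O(1/d)$.

*High frequencies.* We have $|\Delta_i|\le d^{\zeta k}F_0$, so $\|\Delta_i\|_2\le d^{\zeta k}\Lambda^{-s/2}$. Lemmas C.2 and C.3 give $|\hat\mu_i(1-\hat K)|\le d^{-4\zeta k}$ at every frequency. By Parseval's identity,
$$\|e_i\|_2\le d^{-3\zeta k}\Lambda^{-s/2}.$$
Because $e_i$ does not depend on $\sigma$, Cauchy–Schwarz gives, for every $(j,y,T)$,
$$\sum_\sigma\pi(\sigma)\,|e_i(y_i-v_i(\sigma))|\le\|\nu_i\|_2\|e_i\|_2\le d^{1/2-3\zeta k}\Lambda^{-s}.$$
In (6), factor $i$ cancels the denominator in (7), and each of the other $p-1$ factors is at most $\Lambda^{-s}$. Summing over $j$, $T$ and the $P^r$ values of $y$, the third term of (7) has expectation at most
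$$(P/\Lambda)^r\,d^{1/2-3\zeta k}\le d^{1/2-2\zeta k}=o(1),$$
by (1). Summing over $i$ proves the lemma with $C_2=pC_1/\zeta$. ∎

### C.6 Proof of Theorem 3.4

By (6) and (1),
$$\mathbb P_0(j,\sigma,y,T)\le d^{\zeta k}\cdot\frac{\pi(\sigma)\,P^{-r}\,w_y(T)}h.$$
The fraction on the right is a probability law under which $\sigma$ is independent of $(y,T)$, and hence of $\hat S$.

Under that law, given $\hat S$, the number of entries of $\sigma$ in $\hat S$ is a sum of independent indicators with total mean at most $k/m$. The Chernoff bound gives
$$\mathbb P_0\big(|\hat S\cap\sigma|\ge k/p\big)\le d^{\zeta k}(ep/m)^{k/p}=o(1).$$

At most $2k/p+o(k)$ elements of $S$ lie outside $\sigma$. Combining Lemmas C.4 and C.5 with (5), and averaging over the coins and $\mathcal I$, we obtain
$$\mathbb E\,\frac{|\hat S\cap S|}k\le\frac3p+\frac{6C_2\,n}{kd\,\bar\Phi(\tau)}+o(1).$$
Take $c=\min\{1,\varepsilon/(24C_2)\}$. Since $p\ge6/\varepsilon$, the right side is at most $3\varepsilon/4+o(1)$.

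By Section C.1 and Lemma C.1, the random instance satisfies both assumptions with high probability. Restoring the true law of $x$ changes the expectation by $o(1)$. Hence, for every $n$-query method, some admissible instance with $\theta=a\mathbf 1_S$ has expected faithfulness at most $\varepsilon$. ∎
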